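# Estimating the conditional tail index without a threshold: optimal rates under total positivity of infinite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a second-order condition with parameter $\rho<0$, the optimal rate for estimating a tail index is $n^{-|\rho|/(2|\rho|+1)}$. We show that $\rho$ disappears from the exponent when the log-response has a totally positive density. This shape constraint defines an infinite-dimensional class which contains the Fréchet, absolute Student and Burr distributions. Let $r_n=n^{-1/2}$ when there is no covariate, and $r_n=n^{-\beta/(2\beta+d)}$ when the distribution is a $\beta$-Hölder function of a $d$-dimensional random covariate. If the log-response has bounded mean and variance, and the tail index and $\rho$ stay away from 0, the minimax rate is $r_n\exp(\Theta(\sqrt{\log n}))$. The upper bound comes from a minimum distance estimator that uses no threshold. When the Hölder bound is known, a companion confidence interval is valid for every $n$ on the whole class. Its length is at most $r_n(\log n)^{\kappa+o(1)}$, with $\kappa=3/2$ at the Fréchet distribution and $\kappa=2/|\rho|$ at the Student and Burr distributions, and at most $r_n^{1/2+o(1)}$ at members of the class with $\rho=0$. No valid interval improves on these exponents.

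**AMS Subject Classifications:** 62G05, 62G15, 62G20, 62G32.

**Keywords:** Heavy-tailed distribution, tail index, random covariate, Pólya frequency function, minimax rate, confidence interval.

## 1 Introduction

Pricing a reinsurance contract or designing a structure against storms requires probabilities of events larger than any on record. When the survival function of the variable of interest $Y$ is regularly varying with index $-1/\gamma$, these probabilities are governed by the tail index $\gamma>0$. The Hill estimator [14] and its successors keep only the observations above a high threshold. Their rate of convergence is $n^{-|\rho|/(2|\rho|+1)}$, where $\rho<0$ is the second-order parameter, and this rate is optimal on second-order classes (Hall and Welsh [13], Drees [8]). It is arbitrarily slow when $\rho$ is close to 0.

When a covariate $X$ is recorded with $Y$, the index becomes a function $\gamma(x)$, and the data must also be localized around $x$. We refer to Gardes and Girard [10] for fixed designs and to Daouia et al. [3] for random ones. For a $d$-dimensional random covariate and Hölder exponent $\beta$, Gardes and Stupfler [11] find that the best rate of their integrated log-quantile estimators is essentially

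$$n^{-1/(2+d/\beta+1/|\rho|)}.\tag{1}$$

Their simulations deteriorate as $|\rho|$ decreases, and they close by asking for a reduction of the bias and for an extreme quantile estimator.

The term $1/|\rho|$ in (1) is the cost of the threshold. Higher-order conditions allow it to be reduced by subtracting bias terms, see Feuerverger and Hall [9] and, with covariates, Dierckx et al. [5] and Daouia et al. [4]. Data-driven thresholds adapt to it, see Lederer et al. [17]. Confidence intervals with uniform coverage have been obtained from a bound on the second-order term (Sasaki and Wang [19]), from a separation condition (Carpentier and Kim [2]), or by projecting out a fixed number of power terms [21].

The aim of this paper is to remove this cost by a qualitative assumption, and to determine what is left of it. In all three simulation models of [11], the density of $\log Y$ is totally positive. We assume this at the point $x$, together with a Hölder condition on the conditional distribution. For every $\rho<0$, the exponent in (1) then becomes $1/(2+d/\beta)$, as in ordinary regression. We find the order of the remaining subpolynomial factor, both in the minimax sense and for confidence intervals at the classical distributions. At these distributions we also treat extreme quantiles. We are not aware of an earlier shape constraint under which the exponent is free of $\rho$.

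Several ingredients are classical. The description of totally positive densities is due to Schoenberg [20]. Projecting a distribution-free neighborhood of the empirical distribution is an idea of Donoho [6], and Donoho and Liu [7] link rates to moduli of continuity. Estimating the first singularity of a Laplace transform was considered by Hall et al. [12]. Our contribution is the computation of the modulus of continuity of the tail index on Schoenberg's class. It uses Blaschke products and the three lines theorem in one direction, and perturbations of real-rooted polynomials in the other.

The procedures are defined in Section 2 and their properties are stated in Section 3. Section 4 treats the models of [11], and Section 5 concludes. Auxiliary results and proofs are in the Appendix.

## 2 Framework

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathcal E\times(0,\infty)$, where $(\mathcal E,\mathrm{dist})$ is a metric space, and fix $x\in\mathcal E$. The case $\mathcal E=\{x\}$ is that of no covariate. For a distribution function $G$, write $\bar G=1-G$ and $q_G(p)=G^{\leftarrow}(1-p)$. The conditional distribution and quantile functions of $Y$ are $F(\cdot|x)$ and $q(\cdot|x)$.

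A density $f$ on $\mathbb R$ is *totally positive*, or a Pólya frequency density, if

$$\det\,[f(z_i-z'_j)]_{1\le i,j\le k}\ge0\quad\text{for all }k\ge1,\ z_1<\dots<z_k,\ z'_1<\dots<z'_k.\tag{2}$$

The case $k=2$ is log-concavity. Let $\mathcal T$ be the class of distributions of those $Y$ for which $\log Y$ has such a density. By Schoenberg's theorem [20], $G\in\mathcal T$ if and only if its Mellin transform has the form

$$\varphi(s):=\int y^s\,dG(y)=e^{\mu s+v_0s^2/2}\prod_{j\ge1}\frac{e^{-\gamma_js}}{1-\gamma_js},\qquad 0<v:=v_0+\sum_j\gamma_j^2<\infty,\tag{3}$$

with $\mu,\gamma_j\in\mathbb R$ and $v_0\ge0$. The integral converges in the strip where $\gamma_j\operatorname{Re}s<1$ for all $j$, and the product extends $\varphi$ meromorphically. Here $\mu$ and $v$ are the mean and variance of $\log Y$. Thus $Y$ is a rescaled, possibly infinite, product of independent Pareto variables, reciprocals of such variables, and a lognormal variable.

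Let $\gamma(G)\ge\gamma'(G)$ be the two largest terms of the sequence $(\max(\gamma_j,0))$. By log-concavity, the hazard rate of $\log Y$ increases to the abscissa of convergence $1/\gamma(G)$. Hence $G$ is heavy-tailed with tail index $\gamma(G)$ if $\gamma(G)>0$, and has finite moments of all positive orders otherwise. In the first case the second-order parameter is $\rho=1-\gamma(G)/\gamma'(G)\in[-\infty,0]$. For $K\ge1$, put

$$\mathcal T_K=\{G\in\mathcal T:\ |\mu|\le K,\ v\le K,\ \gamma(G)-\gamma'(G)\ge1/K\}.$$

Every heavy-tailed member of $\mathcal T$ with $\rho<0$ lies in some $\mathcal T_K$.

We compare distributions through

$$D(F,G)=\sup_{y>0}\big|\bar F(y)^{1/2}-\bar G(y)^{1/2}\big|.$$

The triangle inequality in $L^2$ gives $D\le H$, where $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$ defines the Hellinger distance. Our assumptions are as follows.

**(M1)** $F(\cdot|x)\in\mathcal T$. We write $\gamma(x)$ and $\gamma'(x)$ for its two indices.

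**(A1)** There is a nondecreasing function $w$ such that $D(F(\cdot|x'),F(\cdot|x))\le w(\mathrm{dist}(x,x'))$ for all $x'\in\mathcal E$.

Without a covariate, $w=0$.

As in [11], let $M(x,h)$ be the number of covariates in the closed ball $B(x,h)$, and let $m_x(h)=n\mathbb P(X\in B(x,h))$. Let $\widehat F_n$ be the empirical distribution function of the corresponding responses. Choose $\widehat G_n\in\mathcal T$ minimizing $D(\cdot,\widehat F_n)$ to within $1/n$. Our estimators of $\gamma(x)$ and $q(p|x)$ are $\gamma(\widehat G_n)$ and $q_{\widehat G_n}(p)$. They involve no threshold and do not use $w$. All our conclusions hold on measurable events which do not depend on the choice of $\widehat G_n$.

For confidence statements, $w$ is assumed known. Fix $\varepsilon\in(0,1/2)$. Let $\mathbb U_k$ be the empirical distribution function of $k$ independent uniform variables, and let $t_k$ be the $(1-\varepsilon)$-quantile of $T_k=\sup_{0\le u\le1}|\mathbb U_k(u)^{1/2}-u^{1/2}|$. Set

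$$\mathcal C_n=\{G\in\mathcal T:\ D(G,\widehat F_n)\le t_{M(x,h)}+w(h)\},\tag{4}$$

and let $I_n$ be the smallest interval containing $\{\gamma(G):G\in\mathcal C_n\}$. If $M(x,h)=0$, take $\mathcal C_n=\mathcal T$ and any $\widehat G_n$.

## 3 Asymptotic properties

### 3.1 Main results

We begin with coverage, which holds in finite samples.

**Theorem 1.** *Assume (M1) and (A1). For every $n$ and every nonrandom $h>0$, $\mathbb P(F(\cdot|x)\in\mathcal C_n)\ge1-\varepsilon$. In particular, $\mathbb P(\gamma(x)\in I_n)\ge1-\varepsilon$.*

The next condition describes the distributions at which we compute the logarithmic factor. The procedures make no use of it. Let $W_a$ and $W_b$ be independent standard Gamma variables with shapes $a$ and $b$.

**(M2)** Given $X=x$, $Y$ is distributed as $y_0(W_b^\lambda/W_a)^\theta$, where $a,b,\theta,y_0>0$ and $\lambda\ge0$.

By the product formula for the Gamma function, (3) then holds with $v_0=0$ and parameters $\theta/(a+l)$ and $-\lambda\theta/(b+l)$, $l\ge0$. Thus (M2) implies (M1), with $\gamma(x)=\theta/a$ and $\rho=-1/a$. Define

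$$\kappa=\frac{(3+\lambda)a}{2}=\frac{3+\lambda}{2|\rho|}.\tag{5}$$

For a nonrandom bandwidth $h=h_n$, let

$$\delta_n=\left(\frac{\log\log m_x(h_n)}{m_x(h_n)}\right)^{1/2}+w(h_n),\qquad L_n=\log\frac1{\delta_n},\qquad e_n=\sup_{G\in\mathcal C_n\cup\{\widehat G_n\}}|\gamma(G)-\gamma(x)|.$$

The estimation error is at most $e_n$, and the length of $I_n$ is at most $2e_n$.

**Theorem 2.** *Assume (M1), (A1), $m_x(h_n)\to\infty$ and $w(h_n)\to0$. The following bounds hold with probability tending to 1, for some constant $C$.*

*i) If $F(\cdot|x)\in\mathcal T_K$, then $e_n\le\delta_n\exp(C\sqrt{L_n})$. Here $C$ depends only on $K$, and the convergence is uniform over all such models with the given $w$ and covariate distribution.*

*ii) If (M2) holds, then both $e_n$ and*

$$\sup_{G\in\mathcal C_n\cup\{\widehat G_n\}}\ \sup_{0<p\le\delta_n}\frac1{\log(1/p)}\left|\log\frac{q_G(p)}{q(p|x)}\right|$$

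*are at most $C\delta_nL_n^\kappa(\log L_n)^{3/2}$.*

*iii) If $\gamma(x)=\gamma'(x)>0$, that is, if $\rho=0$, then $e_n\le\delta_n^{1/2}\exp(C\sqrt{L_n})$.*

*Finally, if $\gamma(x)=0$, then $e_n\to0$ in probability.*

For the lower bounds we specify the design.

**(A2)** Either there is no covariate, and $r_n=n^{-1/2}$; or $\mathbb P(X\in B(x,h))\asymp h^d$ as $h\downarrow0$ and $w(h)=\Lambda h^\beta$ with $d,\Lambda>0$ and $0<\beta\le1$, and $r_n=n^{-\beta/(2\beta+d)}$.

In the second case we take $h_n=n^{-1/(2\beta+d)}$. In both cases, $\delta_n\asymp r_n\sqrt{\log\log n}$. Let $\mathcal P$ be the set of distributions of $(X,Y)$ with the given covariate distribution which satisfy (A1) and have *all* their conditional distributions in $\mathcal T$. Define $\mathcal P_K$ in the same way from $\mathcal T_K$.

**Theorem 3.** *Assume (A2).*

*i) If $K\ge7$, there is $c>0$ such that, the infimum being over all estimators,*

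$$\liminf_{n\to\infty}\ \inf_{\widehat\gamma}\ \sup_{P\in\mathcal P_K}P\Big(|\widehat\gamma-\gamma(x)|\ge r_ne^{c\sqrt{\log n}}\Big)\ge\frac12.$$

*Let now $J_n$ be any intervals covering $\gamma(x)$ with probability at least $1-\varepsilon$ under every $P\in\mathcal P$. Let $P_0\in\mathcal P$ satisfy $H(F(\cdot|x'),F(\cdot|x))\le w(\mathrm{dist}(x,x'))/2$ for all $x'$.*

*ii) If $P_0$ satisfies (M2), then $\liminf_nP_0\big(|J_n|\ge r_n(\log n)^{\kappa'}\big)\ge1-2\varepsilon$ for every $\kappa'<\kappa$.*

*iii) If $\gamma(x)=\gamma'(x)>0$ under $P_0$, then $\liminf_nP_0\big(|J_n|\ge r_n^{1/2}/\log n\big)\ge1-2\varepsilon$.*

Under (A2), the minimax rate on $\mathcal P_K$, $K\ge7$, is therefore $r_n\exp(\Theta(\sqrt{\log n}))$. At the distributions $P_0$ of Theorem 3, the shortest valid intervals have length $r_n(\log n)^{\kappa+o(1)}$ under (M2) and $r_n^{1/2+o(1)}$ when $\rho=0$. The single interval $I_n$ attains both orders. Without a covariate, the second one is $n^{-1/4+o(1)}$, in a situation where the Hill estimator converges only logarithmically.

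### 3.2 Discussion of the hypotheses

Condition (A1) does not require the neighboring distributions to be totally positive, or even heavy-tailed. Since $D\le H$, it holds with $\beta=1$ for a smooth parametric family with bounded Fisher information whose parameter is a Lipschitz function of the covariate. The Hellinger condition of Theorem 3 then holds too, for $\Lambda$ large enough.

Condition (M1) leaves the higher-order parameters free: they need not be multiples of $\rho$. The class $\mathcal T$ is stable under nonzero powers and under products and quotients of independent variables. It is nevertheless a strong assumption. It excludes proper mixtures of Pareto distributions with a common scale, and it constrains the body of the distribution.

The constraint on the body can be dropped, at the price of a less precise result. Fix $p_0\in(0,1)$. Let $\mathcal T^*$ be the class of those $G$ for which $z\mapsto\bar G(e^z)$ satisfies (2) whenever all entries of the matrix are smaller than $p_0$. This restricts only the upper fraction $p_0$ of the distribution. By log-concavity, $\gamma(G)=\lim_{y\to\infty}\log y/\log(1/\bar G(y))$ exists on $\mathcal T^*$. The kernel $\mathbb I\{z<z'\}$ is totally positive and total positivity is preserved by composition (Karlin [16]), so $\mathcal T\subset\mathcal T^*$.

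**Proposition 1.** *Replace $\mathcal T$ by $\mathcal T^*$ in (M1) and in the definitions of $\widehat G_n$ and $\mathcal C_n$. Then Theorem 1 remains true. Suppose further that $m_x(h_n)\to\infty$, $w(h_n)\to0$ and, for every $k$,*

$$\bar F(y|x)=\sum_{i=1}^kc_iy^{-\alpha_i}+O(y^{-\alpha_{k+1}})\quad\text{as }y\to\infty,\tag{6}$$

*where all $c_i\neq0$ and $0<\alpha_1<\alpha_2<\dots\to\infty$. Then $\mathbb P(e_n\le\delta_n^{1-\iota})\to1$ for every $\iota>0$.*

Shifting the contour in the Mellin inversion formula shows that (M2) implies (6). Proposition 1 thus covers every distribution which agrees with an (M2) distribution above its $(1-p_0)$-quantile, whatever its body.

## 4 Examples

The three models simulated in [11] satisfy (M2). With a real covariate whose density is bounded away from 0 and infinity, they satisfy (A1) and (A2) with $d=\beta=1$. The last column below omits a factor $(\log n)^{o(1)}$.

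| Distribution | $(a,b,\lambda,\theta)$ | $\rho$ | Rate (1) | Optimal length |
|---|---|---|---|---|
| Fréchet | $(1,1,0,\gamma)$ | $-1$ | $n^{-1/4}$ | $n^{-1/3}(\log n)^{3/2}$ |
| Absolute Student | $(\frac1{2\gamma},\frac12,1,\frac12)$ | $-2\gamma$ | $n^{-2\gamma/(6\gamma+1)}$ | $n^{-1/3}(\log n)^{1/\gamma}$ |
| Burr | $(-\frac1\rho,1,1,-\frac\gamma\rho)$ | $\rho$ | $n^{\rho/(1-3\rho)}$ | $n^{-1/3}(\log n)^{-2/\rho}$ |

Without a covariate, $n^{-1/3}$ becomes $n^{-1/2}$. Condition (M2) also covers the heavy-tailed generalized Pareto, log-logistic, Fisher and inverse Gamma distributions. A product of two independent Pareto variables with the same index has $\rho=0$.

The class $\mathcal T$ contains the Gamma, Weibull, lognormal and standard uniform distributions as well. This bears on the hurricane study in [11], which asks at which locations the tail is heavy. Reject the hypothesis $\gamma(x)=0$ when $0\notin I_n$. Under the assumptions of Theorem 2, this test has level $\varepsilon$ for every $n$, and its power tends to 1 at every heavy-tailed member of $\mathcal T$.

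## 5 Concluding remarks

Under total positivity and (A1)–(A2), a conditional tail index with $\rho<0$ can be estimated at the usual regression rate, up to a subpolynomial factor. Under (M2), the second-order parameter survives only in the power (5) of the logarithm.

Some questions remain open. The constants multiplying $\sqrt{\log n}$ in Theorems 2 and 3 are not matched, and Proposition 1 gives only the exponent. The minimization defining $\widehat G_n$ is not convex, and we have not analyzed an algorithm for it. Finally, the logarithmic factors in Section 4 are large at moderate sample sizes, so the comparison with (1) is an asymptotic one.

## Appendix

### A.1 Auxiliary results and their proofs

The lemmas concern two distributions $F$ and $G$ and involve no covariate. For $F$, we write $S(z)=\bar F(e^z)$, $f=-S'$, $\alpha=1/\gamma(F)$ and $\psi=1/\varphi$. The function $\psi$ is entire, with zeros at the points $1/\gamma_j$. A tilde marks the same objects for $G$. We write $s=\sigma+it$ and $L=\log(1/\delta)$.

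Throughout, $\delta$ is sufficiently small and $c,C$ are positive constants which may change from line to line. The constants and the admissible range of $\delta$ never depend on $G$. They depend only on $K$ when $F$ ranges over $\mathcal T_K$, and may depend on $F$ otherwise. We often use

$$|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2},\qquad\zeta\in\mathbb C,\tag{7}$$

which follows from $|1-\zeta|^2\le\exp(-2\operatorname{Re}\zeta+|\zeta|^2)$.

**Lemma 1.** *Let $F,G\in\mathcal T$ and $D(F,G)\le\delta$. Then $|\tilde\mu|,\tilde v\le C$ and $|\tilde\varphi(it)-\varphi(it)|\le C|t|\delta^{1/2}$. Moreover $\tilde\psi-\psi\to0$ on compact sets as $\delta\to0$, uniformly in $G$ and in $F$ with $|\mu|,v\le K$.*

**Proof of Lemma 1.** Since $|S-\tilde S|\le2\delta$, the density $\tilde f$ gives mass at least $1/2$ to an interval $[-C,C]$. A log-concave density with variance $\tilde v$ is bounded by $\tilde v^{-1/2}$ [18, Lemma 5.5]. This bounds $\tilde v$, and Chebyshev's inequality then bounds $\tilde\mu$. Consequently

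$$|\tilde\varphi(it)-\varphi(it)|\le|t|\int|S-\tilde S|\le|t|\int\min(2\delta,Cz^{-2})\,dz\le C|t|\delta^{1/2}.$$

By (7), $|\psi(s)|$ and $|\tilde\psi(s)|$ are at most $e^{C|s|+C|s|^2}$. Since $\tilde\psi-\psi=\psi\tilde\psi(\varphi-\tilde\varphi)$ tends to 0 on $[-i,i]$, Vitali's theorem gives the last claim. ∎

Suppose now that $\gamma(F)>0$, and let $\nu$ be the multiplicity of $\alpha$ as a zero of $\psi$. Choose $0<r\le\alpha/4$ such that $\psi$ has no other zero within distance $2r$ of $\alpha$. On $\mathcal T_K$ we have $\nu=1$ and can take $r=1/(4K^2)$. Let $\mathbb D=\{|s-\alpha|\le r\}$.

On $\partial\mathbb D\cup[0,\alpha-r]$ we have $|\psi|\ge c$. Indeed, the factors with $|\gamma_js|\le1/2$ contribute at least $e^{-v|s|^2}$, while the others are bounded below and bounded in number. By Lemma 1, $|\tilde\psi|\ge c/2$ on the same set. By Rouché's theorem, $\tilde\psi$ has exactly $\nu$ zeros $\tilde\alpha=\tilde\alpha_1\le\dots\le\tilde\alpha_\nu$ in $\mathbb D$. The minimum modulus principle gives

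$$|\psi(s)|\ge c|s-\alpha|^\nu,\qquad|\tilde\psi(s)|\ge c\prod_{l\le\nu}|s-\tilde\alpha_l|,\qquad s\in\mathbb D.\tag{8}$$

Put $\tau=1/\log L$, $\alpha_*=\min(\alpha,\tilde\alpha)$ and $\sigma_0=\alpha_*/2-\tau$. For $R\ge\sqrt L$, define

$$A_\pm=\sum_{\pm\gamma_j>1/(2R)}|\gamma_j|,\qquad V=v_0R^2+\sum_j\min(1,\gamma_j^2R^2).$$

Note that $A_\pm\le2vR$ and $V\le vR^2$. Let $A_0=\max(A_--A_+,\tilde A_--\tilde A_+)$ and $A=2A_++2\tilde A_++A_0$.

The distance $D$ controls $\tilde\varphi-\varphi$ directly only up to the line $\sigma=\alpha/2$. The next lemma carries this control to the first pole.

**Lemma 2.** *Let $F,G\in\mathcal T$, $\gamma(F)>0$ and $D(F,G)\le\delta$. For a suitable $C$, set*

$$\Xi(\sigma)=C\delta\,\tau^{-1-\nu/2}\exp\big\{(\sigma-\sigma_0)A+C(L+V+\tilde V)/R\big\}.$$

*Then $|\tilde\psi(s)-\psi(s)|\le\Xi(\sigma)$ on $\mathbb D$, and $|\tilde\varphi(s)-\varphi(s)|\le|s|\,\Xi(\sigma)$ on the line $\sigma=\alpha+r$.*

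**Proof of Lemma 2.** By (8) and the lower bounds on $[0,\alpha-r]$, both $\varphi(\alpha_*-\tau)$ and $\tilde\varphi(\alpha_*-\tau)$ are at most $C\tau^{-\nu}$. Markov's inequality bounds $S(z)$ and $\tilde S(z)$ by $\min(1,C\tau^{-\nu}e^{-(\alpha_*-\tau)z})$. Hence, on the line $\sigma=\sigma_0$,

$$\left|\frac{\varphi(s)-\tilde\varphi(s)}s\right|\le\int e^{\sigma_0z}|S-\tilde S|\,dz\le\delta\int e^{\sigma_0z}\big(S^{1/2}+\tilde S^{1/2}\big)dz\le C\delta\tau^{-1-\nu/2}.\tag{9}$$

We remove the poles of $\varphi$ in $(0,2R)$ with the finite Blaschke product

$$\mathcal B(s)=\prod_{\gamma_j>1/(2R)}\frac{1-\gamma_js}{1+\gamma_j(s-2\sigma_0)}.$$

For $\sigma\ge\sigma_0$, it satisfies $|\mathcal B(\sigma)|\le|\mathcal B(s)|\le1$. The function

$$U(s)=\varphi(s)\mathcal B(s)=e^{\mu s+v_0s^2/2}\prod_{\gamma_j\le1/(2R)}\frac{e^{-\gamma_js}}{1-\gamma_js}\prod_{\gamma_j>1/(2R)}\frac{e^{-\gamma_js}}{1+\gamma_j(s-2\sigma_0)}$$

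is analytic on the strip $\sigma_0\le\sigma\le R$, where $|U(s)|\le U(\sigma)$ factor by factor. At $s=R$, the denominators with $|\gamma_j|>1/(2R)$ are at least 1, and each remaining factor of the product is at most $e^{\gamma_j^2R^2}$. Thus

$$\log U(R)\le R(\mu+A_--A_+)+V.$$

Applying (7) with $\zeta=\gamma_js$ in the first product and $\zeta=-\gamma_j(s-2\sigma_0)$ in the second, we also get

$$1/|U(s)|\le Ce^{2(\sigma-\sigma_0)A_+},\qquad s\in\mathbb D.\tag{10}$$

The same bounds hold for $G$. Now consider

$$\Phi=\frac{(\varphi-\tilde\varphi)\mathcal B\tilde{\mathcal B}}s=\frac{U\tilde{\mathcal B}-\tilde U\mathcal B}s=\frac{(\tilde\psi-\psi)U\tilde U}s.$$

It is bounded and analytic on the strip. It is bounded by the right-hand side of (9) on the left edge, and by $\exp\{R(A_0+C)+V+\tilde V\}$ on the right edge. We apply the three lines theorem at $\sigma\le\alpha+r$. The weight of the right edge is $(\sigma-\sigma_0)/R+O(R^{-2})$, and $|A_0|\le CR$. Therefore

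$$|\Phi(s)|\le C\delta\tau^{-1-\nu/2}\exp\big\{(\sigma-\sigma_0)A_0+C(L+V+\tilde V)/R\big\}.$$

The first claim follows from (10). The second follows from (10) and $1/|\mathcal B(s)|\le|\varphi(\sigma)/U(\sigma)|$, together with their analogues for $G$, because $\varphi$ and $\tilde\varphi$ are bounded at $\alpha+r$. ∎

**Lemma 3.** *Let $F,G\in\mathcal T$ and $D(F,G)\le\delta$. Then $|\gamma(G)-\gamma(F)|$ is at most:*

*i) $\delta e^{C\sqrt L}$ if $F\in\mathcal T_K$;*

*ii) $C\Delta$, where $\Delta=\delta L^\kappa(\log L)^{3/2}$, if $F$ is as in (M2);*

*iii) $\delta^{1/2}e^{C\sqrt L}$ if $\gamma(F)=\gamma'(F)>0$.*

**Proof of Lemma 3.** It suffices to bound $|\tilde\alpha-\alpha|$. With $R=\sqrt L$, Lemma 2 gives $|\tilde\psi-\psi|\le\delta e^{C\sqrt L}$ on $\mathbb D$. If $\nu=1$, then (8) gives

$$|\tilde\alpha-\alpha|\le C|\tilde\psi(\alpha)-\psi(\alpha)|,\tag{11}$$

which proves i). For general $\nu$, the argument principle and an integration by parts give

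$$\sum_{l\le\nu}(\tilde\alpha_l-\alpha)^2=-\frac1{\pi i}\oint_{\partial\mathbb D}(s-\alpha)\log\frac{\tilde\psi(s)}{\psi(s)}\,ds=O\big(\delta e^{C\sqrt L}\big).$$

The $\tilde\alpha_l$ are real, so iii) follows.

For ii), we take $R$ of order $L$ and recover $\tilde A_\pm$ from the characteristic function. Let

$$\ell(t)=-\log|\varphi(it)|=\frac{v_0t^2}2+\frac12\sum_j\log(1+\gamma_j^2t^2).$$

For every member of $\mathcal T$ we have, with absolute constants, $V\le C\ell(R)$ and

$$\frac{\operatorname{Im}\log\varphi(iR)}R=\mu+\sum_j\Big(\frac{\arctan\gamma_jR}R-\gamma_j\Big)=\mu-A_++A_-+O\Big(\frac{\ell(R)}R\Big),\tag{12}$$

$$\frac2\pi\int_0^R\frac{\ell(t)}{t^2}\,dt=\frac{v_0R}\pi+\sum_j|\gamma_j|\,g(|\gamma_j|R)=A_++A_-+O\Big(\frac{\ell(R)}R\Big).\tag{13}$$

Here the logarithm is continuous along the imaginary axis, and $g(u)=\pi^{-1}\int_0^ut^{-2}\log(1+t^2)\,dt$. In (13) we used $g(\infty)=1$, the bound $ug(u)\le u^2$ for $u\le1/2$, and the bound $u(1-g(u))\le C\log(1+u^2)$ for $u>1/2$.

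Under (M2), $\ell(t)\le C_0|t|$ for some $C_0$, and

$$A_+=\theta\log R+O(1),\qquad A_-=\lambda\theta\log R+O(1).$$

Take $R=L/(4C_0)$. By Lemma 1, $|\tilde\varphi(it)/\varphi(it)-1|\le CR\delta^{1/4}\le1/2$ for $0\le t\le R$, so the two logarithms differ by at most 1 there. In particular $\tilde\ell(R)\le CR$, and $V+\tilde V\le CR$.

The left-hand sides of (12) and (13) therefore change by $O(1)$ when $F$ is replaced by $G$. For the part of the integral over $[0,1]$, we use $\ell(t)+\tilde\ell(t)\le Ct^2$. It follows that $\tilde A_\pm=A_\pm+O(1)$, and so

$$A=(3+\lambda)\theta\log L+O(1).$$

By i), $|\tilde\alpha-\alpha|\le\tau$. Thus $\sigma-\sigma_0\le\alpha/2+3\tau$ when $|s-\alpha|\le\tau$. Since $\tau A=O(1)$ and $(3+\lambda)\theta\alpha/2=\kappa$, Lemma 2 yields

$$|\tilde\psi(s)-\psi(s)|\le C\Delta\quad\text{for }|s-\alpha|\le\tau.\tag{14}$$

Combining this with (11) proves ii). ∎

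**Lemma 4.** *In case ii) of Lemma 3, $|\log(q_G(p)/q_F(p))|\le C\Delta\log(1/p)$ for all $0<p\le\delta$.*

**Proof of Lemma 4.** Fix an integer $k>8\alpha/r$. By Lemma 1 and Rouché's theorem, $G$ has at least $k$ parameters $\tilde\gamma_j\ge c$. On a vertical line, every factor in (3) has its largest modulus at $t=0$. Hence $|\varphi|$ and $|\tilde\varphi|$ are at most $C(1+|t|)^{-k}$ on the line $\sigma=\alpha+r$. Mellin inversion and a shift of the contour give

$$S(z)=c_Fe^{-\alpha z}+\mathcal R(z),\qquad c_F=\frac{-1}{\alpha\psi'(\alpha)}>0,\qquad\mathcal R(z)=\frac1{2\pi}\int_{\sigma=\alpha+r}\frac{\varphi(s)}se^{-sz}\,dt,$$

and likewise for $G$. By (14) and Cauchy's inequality, $|c_G-c_F|\le C\Delta\log L$.

Let $z\ge L/(2\alpha)$. Then $e^{\alpha z}|\mathcal R(z)|\le Ce^{-rz}$. By Lemma 2 with $R=\sqrt L$ and the choice of $k$,

$$e^{\alpha z}|\tilde{\mathcal R}(z)-\mathcal R(z)|\le e^{-rz}\int\min\big(\delta e^{C\sqrt L},C|t|^{-k}\big)dt\le Ce^{-rz}\big(\delta e^{C\sqrt L}\big)^{1-1/k}\le\delta e^{-rz/2}.$$

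Since $|\tilde\alpha-\alpha|\le C\Delta\le r/4$, these bounds give $|e^{\tilde\alpha z}\tilde S(z)-e^{\alpha z}S(z)|\le C\Delta\log L$. Hence $|\log(\tilde S(z)/S(z))|\le C\Delta z$ for all such $z$.

For $p\le\delta$, let $z_p=\log q_F(p)=\alpha^{-1}\log(1/p)+O(1)$. The hazard rate $f/S$ exceeds $\alpha/2$ on the above range. For a large constant $C'$, we thus have $\tilde S(z_p(1+C'\Delta))<p<\tilde S(z_p(1-C'\Delta))$, which is the result. ∎

We turn to the alternatives needed in Theorem 3. They are obtained by moving many poles of $\varphi$ at once while keeping them real.

**Lemma 5.** *Let $F\in\mathcal T$, and let $Q$ be a product of finitely many of its factors $1-\gamma_js$, with distinct nonzero $\gamma_j$. Let $P$ be a real polynomial with $P(0)=0$ and $\deg P<\deg Q$. Take disjoint closed discs centered at the zeros of $Q$ and not containing 0, and let $\eta>0$ satisfy $\eta|P/Q|\le1/2$ on their boundaries. Then $\tilde\varphi=\varphi Q/(Q+\eta P)$ is the Mellin transform of some $G\in\mathcal T$, obtained by moving each zero of $Q$ within its disc. Outside the discs, $|\tilde\varphi-\varphi|\le2\eta|\varphi P/Q|$.*

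**Proof of Lemma 5.** By Rouché's theorem, $Q+\eta P$ has exactly one zero in each disc. This zero is real by symmetry, and by the degree condition there are no others. Since $Q+\eta P$ equals 1 at 0, $\tilde\varphi$ has the form (3). By the maximum principle, $\eta|P/Q|\le1/2$ outside the discs, which gives the bound. ∎

We combine this lemma with the $\chi^2$ bound and Plancherel's identity:

$$H^2(F,G)\le\int\frac{(\tilde f-f)^2}f,\qquad\int e^{2\sigma z}(\tilde f-f)^2\,dz=\frac1{2\pi}\int|\tilde\varphi(s)-\varphi(s)|^2\,dt.\tag{15}$$

We also use an elementary remark. If a point stays at a fixed positive distance from $N$ terms of an arithmetic progression with fixed step, its $m$th smallest distance to them is at least $cm$. The product of the distances is then at least $c^NN!$.

**Lemma 6.** *For small $\delta$, there are pairs in $\mathcal T$ with $H(F,G)\le\delta$ as follows.*

*i) For some $F,G\in\mathcal T_7$, $|\gamma(G)-\gamma(F)|\ge\delta e^{c\sqrt L}$.*

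*ii) Given $F$ as in (M2) and $\kappa'<\kappa$, for some $G$, $|\gamma(G)-\gamma(F)|\ge\delta L^{\kappa'}$.*

*iii) Given $F$ with $\gamma(F)=\gamma'(F)>0$, for some $G$, $|\gamma(G)-\gamma(F)|\ge c\delta^{1/2}$.*

**Proof of Lemma 6.** i) For a large integer $N$, take

$$Q(s)=(1-s^2)\prod_{l=1}^N\Big(1-\frac{s^2}{N+l}\Big),\qquad\varphi(s)=\frac{e^{s^2}}{Q(s)},\qquad P(s)=s\Big(1+\frac s{\sqrt N}\Big)^N.$$

Then $\mu=0$, $v\le6$, $\gamma(F)=1$ and $\gamma'(F)=(N+1)^{-1/2}$. Use discs of radius $1/(8\sqrt N)$. On their boundaries, $s^2$ is at distance at least $1/8$ from each $N+l$. The above remark gives $|Q|\ge C^{-N}$ there, and clearly $|P|\le C^N$. Lemma 5 therefore applies to every $\eta\le\delta$ if $N=\lfloor c_1L\rfloor$ with $c_1$ small.

On the lines $\sigma=\pm1/2$, we have $|Q(s)|\ge Q(\sigma)\ge c$, and (7) gives

$$|\varphi P/Q|\le C|s|\,e^{\sqrt N/2}e^{-t^2/2}.$$

Under $F$, $\log Y$ is a standard Laplace variable plus an independent centered variable with variance at most 4. Hence $f(z)\ge ce^{-|z|}$, and (15) yields $H(F,G)\le C\eta e^{\sqrt N/2}$. This is at most $\delta$ for $\eta=c\delta e^{-\sqrt N/2}$.

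Write $Q=(1-s)Q_1$, so that $0<Q_1\le3$ at real points of the disc around 1. The equation $(Q+\eta P)(\tilde\alpha)=0$ reads $\tilde\alpha-1=\eta P(\tilde\alpha)/Q_1(\tilde\alpha)$. Thus $\tilde\alpha>1$ and

$$\tilde\alpha-1\ge\eta P(1)/3\ge c\eta e^{\sqrt N}\ge c\delta e^{\sqrt N/2}.$$

Expanding $\log(1+\eta P/Q)$ at 0 shows that $\mu$ and $v$ change by $O(\eta\sqrt N)$. So both distributions lie in $\mathcal T_7$, and i) follows.

ii) Rescaling $Y$ and raising it to a positive power preserve $\mathcal T$ and $H$, so we may assume $y_0=\theta=1$. Then $\alpha=a$ and $\varphi(s)=\Gamma(a-s)\Gamma(b+\lambda s)/(\Gamma(a)\Gamma(b))$. Choose constants in the following order:

- $\omega\in(0,2+2\lambda)$ such that $\chi:=\omega+1-\lambda>\max(0,2\kappa'/a)$;
- $\vartheta\in(0,\pi/2)$ such that $3c_0:=2(1+\lambda)\vartheta-\pi\omega/2>0$;
- $\xi\in(0,1)$ such that $(1+\lambda^2)\xi\le c_0$ and $2\xi e^\omega\le\cos^2\vartheta$;
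- $\xi'\in(0,\xi/6)$, small enough for (16) below.

With $k=\lfloor\xi'N\rfloor$, let

$$Q(s)=\prod_{l=0}^{N-1}\Big(1-\frac s{a+l}\Big)\Big(1+\frac{\lambda s}{b+l}\Big),\qquad P(s)=s\prod_{l=1}^k\Big(1+\frac{\omega s}l\Big)=\frac{s\,\Gamma(k+1+\omega s)}{k!\,\Gamma(1+\omega s)}.$$

Let $\Omega$ be the strip $-b/(2\lambda)\le\sigma\le a/2$, which is a half-plane if $\lambda=0$. Use discs of a small fixed radius, disjoint from $\Omega$. On their boundaries, $|Q|\ge C^{-N}$ by the remark, and $|P|\le C^N$ because $|s|\le CN$. Lemma 5 again applies to every $\eta\le\delta$ if $N=\lfloor c_1L\rfloor$ with $c_1$ small.

*Large values of $s$.* On $\Omega$,

$$\Big|1-\frac s{a+l}\Big|\ge\max\Big(\frac{|s|}{a+l},\,1-\frac a{2(a+l)}\Big),\qquad\Big|1+\frac{\lambda s}{b+l}\Big|\ge1-\frac b{2(b+l)}.$$

Suppose $|s|\ge\xi N$. The $k+1$ factors of $P$ have moduli at most $C|s|/(a+l)$, $0\le l\le k$, with $C$ independent of $\xi'$. The factors $1-s/(a+l)$ with $k<l\le\xi N/3$ have moduli at least 2. The product of the remaining factors of $Q$ has modulus at least $N^{-C}$. For $\xi'$ small and $N$ large, we obtain

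$$|P/Q|\le N^CC^{k+1}2^{1-\xi N/6}\le1\qquad(s\in\Omega,\ |s|\ge\xi N).\tag{16}$$

*The boundary of $\Omega$.* Rotating the contour in Euler's integral, and using the product formula, we have respectively

$$\frac{|\Gamma(u+it)|}{\Gamma(u)}\le\frac{e^{-\vartheta|t|}}{(\cos\vartheta)^u}\quad(u>0),\qquad\frac{|\Gamma(u+it)|}{\Gamma(u)}\ge e^{-t^2/(2u-2)}\quad(u>1).\tag{17}$$

Let

$$\varphi_N(s)=\varphi(s)Q(s)=\frac{\Gamma(a+N-s)\Gamma(b+N+\lambda s)}{\Gamma(a+N)\Gamma(b+N)}.$$

By (17), $|\varphi_N(s)|\ge\varphi_N(\sigma)e^{-c_0|t|}$ for $s\in\Omega$ with $|s|\le\xi N$. On a boundary line of $\Omega$, the bound $|\Gamma(k+1+\omega s)|\le\Gamma(k+1+\omega\sigma)$ and Stirling's formula give

$$|P(s)|\le CN^{\omega\sigma}(1+|t|)^Ce^{\pi\omega|t|/2},\qquad\varphi_N(\sigma)\asymp N^{(\lambda-1)\sigma}.$$

Also $|\varphi(s)|\le Ce^{-(1+\lambda)\vartheta|t|}$ there, by (17). For $|s|\le\xi N$ on such a line, it follows that

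$$|\varphi P/Q|=|\varphi^2P/\varphi_N|\le CN^{\chi\sigma}e^{-c_0|t|}.$$

Together with (16), this bounds the $L^2$ norm of $\varphi P/Q$ on each boundary line by $CN^{\chi a/2}$.

The slopes of the concave function $\log f$ lie between $-a$ and $b/\lambda$. Thus $f(z)\ge ce^{-az}$ for $z\ge0$ and, if $\lambda>0$, $f(z)\ge ce^{bz/\lambda}$ for $z\le0$. When $\lambda>0$, (15) now gives

$$H(F,G)\le C\eta N^{\chi a/2}.\tag{18}$$

*The left tail when $\lambda=0$.* In this case the integral over $z\le0$ in (15) needs a separate bound. Put $u=e^{-z}\ge1$, so that $f(z)=u^ae^{-u}/\Gamma(a)$, and work on the line $\sigma=-u$. There

$$|P(s)|\le|s|\prod_{l\ge1}\max\Big(1,\frac{\omega u}l\Big)\Big(1+\frac{\omega^2t^2}{l^2}\Big)^{1/2}\le|s|\,e^{\omega u+\pi\omega|t|/2}.$$

If $u\le\xi N$, then $\log Q(-u)\ge u\sum_{l<N}(a+u+l)^{-1}\ge u\log(1/(2\xi))$. By (17) and the choice of $\xi$, we get for $|s|\le\xi N$

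$$\left|\frac{\varphi^2P}{\varphi_N}\right|\le C|s|\,\frac{\varphi(-u)}{Q(-u)}\Big(\frac{e^\omega}{\cos^2\vartheta}\Big)^ue^{-c_0|t|}\le C|s|\,\varphi(-u)e^{-c_0|t|}.$$

On the rest of the line, we use (16) and $|\varphi(s)|\le\varphi(-u)/(1+t^2/(a+u+1)^2)$. Hence $\int|\varphi P/Q|\,dt\le Cu\,\varphi(-u)$. Fourier inversion and Stirling's formula give

$$|\tilde f(z)-f(z)|\le C\eta\,u^{1-u}\,\Gamma(a+u)\le C\eta\,u^{1/2}f(z).$$

The integral over $z\le0$ is therefore at most $C\eta^2\varphi(-1)$, and (18) holds for $\lambda=0$ too.

*The displacement of the first pole.* Take $\eta=c\delta N^{-\chi a/2}$, so that $H(F,G)\le\delta$. Write $Q=(1-s/a)Q_1$. Uniformly for real $\sigma$ in the disc around $a$, we have $P(\sigma)\asymp N^{\omega\sigma}$ and $Q_1(\sigma)\asymp N^{(\lambda-1)\sigma}$. As in i), $\tilde\alpha>a$ and

$$\tilde\alpha-a=a\eta\,\frac{P(\tilde\alpha)}{Q_1(\tilde\alpha)}\ge c\eta N^{\chi a}\ge c\delta L^{\chi a/2}.$$

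Since $\chi a/2>\kappa'$, this proves ii).

iii) Under $F$, $\log Y$ is the sum of two independent exponential variables with rate $\alpha$ and an independent remainder. Change the two rates to $\alpha\pm\eta$. The density of their sum is multiplied by

$$\Big(1-\frac{\eta^2}{\alpha^2}\Big)\frac{\sinh\eta z}{\eta z}=1+O\big(\eta^2(1+z^2)e^{\eta z}\big).$$

Convolution does not increase the Hellinger distance, so $H(F,G)\le C\eta^2$. Take $\eta=c\delta^{1/2}$. ∎

The last lemma deals with $\mathcal T^*$. It combines Prony's interpolation by exponential sums with signs of determinants, in the spirit of the theory of totally positive sequences [1].

**Lemma 7.** *Let $F$ satisfy (6) and let $\iota>0$. For small $\delta$, every $G\in\mathcal T^*$ with $D(F,G)\le\delta$ satisfies $|\gamma(G)-1/\alpha_1|\le\delta^{1-\iota}$.*

**Proof of Lemma 7.** Fix $k\ge1$. Define $z$ by $\delta=e^{-(\alpha_{k+1}-\alpha_1/2)z}$, and put

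$$\eta=e^{-(\alpha_{k+1}-\alpha_1)z},\qquad s_j=e^{\alpha_1z}\tilde S(z+j),\qquad g_i=c_ie^{-(\alpha_i-\alpha_1)z},\qquad y_i=e^{-\alpha_i}.$$

Since $|\tilde S-S|\le2\delta S^{1/2}+\delta^2$, we have $\tilde S(z)<p_0$ and $s_j=\sum_{i\le k}g_iy_i^j+O(\eta)$ for $0\le j<2k$. Moreover $\eta=o(\min_{i\le k}|g_i|)$.

We first solve $s_j=\sum_{i\le k}\tilde g_i\tilde y_i^j$ for $0\le j<2k$. Write $\tilde g_i=g_i+\xi_i$ and $\tilde y_i=y_i+\zeta_i/g_i$. The linear part in $(\xi,\zeta)$ is $\sum_i(\xi_iy_i^j+\zeta_ijy_i^{j-1})$, a fixed invertible confluent Vandermonde map. The remainder is $O(\|(\xi,\zeta)\|^2/\min_i|g_i|)$, which is $o(\eta)$ on any ball of radius $C\eta$. Brouwer's theorem gives a solution of size $O(\eta)$. In particular, all $\tilde g_i\ne0$, $\tilde g_1>0$, $\tilde y_1>\dots>\tilde y_k>0$ and $|\tilde y_1-y_1|\le C\eta$.

Let $E$ be the shift operator on sequences, and let $\Pi=\prod_i(E-\tilde y_i)$. Then $(\Pi s)_j=0$ for $j<k$. The determinant

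$$\mathcal H=\det[s_{i+j}]_{0\le i,j<k}=\prod_i\tilde g_i\prod_{i<l}(\tilde y_i-\tilde y_l)^2$$

is nonzero. Reversing its columns and using $G\in\mathcal T^*$ shows that its sign is $(-1)^{k(k-1)/2}$. For $m\ge k$, the determinant of $[s_{i+j}]$ with $0\le i\le k$ and $j\in\{0,\dots,k-1,m\}$ equals $\mathcal H\,(\Pi s)_m$, by a row operation. For the same reason, it vanishes or has sign $(-1)^{k(k+1)/2}$. Hence $(-1)^k\Pi s\ge0$.

If a sequence $u$ satisfies $u_0=0$ and $(E-y)u\ge0$ with $y>0$, then $u\ge0$. Applying this $k$ times gives

$$(-1)^k\Big(s_j-\sum_{i\le k}\tilde g_i\tilde y_i^j\Big)\ge0\quad\text{for all }j\ge0.$$

Therefore $e^{-1/\gamma(G)}=\lim_js_j^{1/j}$ is at least $y_1-C\eta$ if $k$ is even, and at most $y_1+C\eta$ if $k$ is odd. Finally, $\eta$ equals $\delta$ raised to the power $(\alpha_{k+1}-\alpha_1)/(\alpha_{k+1}-\alpha_1/2)$, which tends to 1 with $k$. One large even value and one large odd value of $k$ give the result. ∎

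### A.2 Proofs of the main results

**Proof of Theorem 1.** As in [11], we condition on $M(x,h)=k\ge1$. The selected responses are then independent, with common distribution $F_h=\mathbb P(Y\le\cdot\,|X\in B(x,h))$. Since $\bar F_h(y)$ is an average of values $\bar F(y|x')$ with $x'\in B(x,h)$, condition (A1) gives $D(F_h,F(\cdot|x))\le w(h)$. By the quantile transformation, $1-\widehat F_n$ can be represented as $\mathbb U_k\circ\bar F_h$. Hence

$$D(\widehat F_n,F(\cdot|x))\le T_k+w(h),\tag{19}$$

and the conditional coverage is at least $1-\varepsilon$. It equals 1 when $k=0$. ∎

**Proof of Theorem 2.** By Jaeschke [15],

$$\Big(\frac k{2\log\log k}\Big)^{1/2}\sup_{0<u<1}\frac{|\mathbb U_k(u)-u|}{\sqrt{u(1-u)}}\to1\quad\text{in probability}.$$

Since $|\mathbb U_k(u)^{1/2}-u^{1/2}|\le|\mathbb U_k(u)-u|/\sqrt u$, we have $T_k\le2\sqrt{\log\log k/k}$ with probability tending to 1. The same bound holds for $t_k$ when $k$ is large. By Chebyshev's inequality, $M(x,h_n)/m_x(h_n)\to1$ in probability.

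In view of (19), both $D(\widehat F_n,F(\cdot|x))$ and the radius in (4) are thus at most $3\delta_n$ with probability tending to 1, uniformly in the conditional distributions. On this event,

$$D(G,F(\cdot|x))\le6\delta_n+1/n\le7\delta_n\quad\text{for all }G\in\mathcal C_n\cup\{\widehat G_n\}.\tag{20}$$

Statements i)–iii) follow from Lemmas 3 and 4 with $\delta=7\delta_n$. If $\gamma(x)=0$, then $\psi$ has no positive zero. By Lemma 1, the first positive zero of $\tilde\psi$, if there is one, tends to infinity uniformly over the $G$ in (20). Hence $e_n\to0$ in probability. ∎

**Proof of Theorem 3.** With a covariate, put $h=n^{-1/(2\beta+d)}/\log\log n$ and $\delta=w(h)/2$. Without one, put $\delta=n^{-1/2}/\log\log n$ and read $B(x,h)$ as $\{x\}$. In both cases $L\asymp\log n$, $r_n/\delta$ is at most a power of $\log\log n$, and $n\delta^2\mathbb P(X\in B(x,h))\to0$.

Let $(F,G)$ be given by the corresponding part of Lemma 6. In i), let $P_0$ have all its conditional distributions equal to $F$. In ii) and iii), take $F=F(\cdot|x)$ under the given $P_0$; in ii), apply the lemma with an exponent in $(\kappa',\kappa)$. Define $P_1$ by replacing the conditional distributions of $P_0$ by $G$ on $B(x,h)$. For $x'$ outside this ball,

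$$D(F(\cdot|x'),G)\le w(\mathrm{dist}(x,x'))/2+\delta\le w(\mathrm{dist}(x,x')).$$

Thus $P_1\in\mathcal P$, and $P_0,P_1\in\mathcal P_K$ in case i). Inside the ball, $H(F(\cdot|x'),G)\le2\delta$. Hence $nH^2(P_0,P_1)\to0$, and the total variation distance between the distributions of the two samples tends to 0.

It follows that any estimator errs by at least $|\gamma(G)-\gamma(F)|/2$ with probability at least $1/2-o(1)$ under one of $P_0$ and $P_1$. Similarly, under $P_0$, the interval $J_n$ contains both $\gamma(F)$ and $\gamma(G)$ with probability at least $1-2\varepsilon-o(1)$. The separations in Lemma 6 give the three statements. ∎

**Proof of Proposition 1.** The proofs of Theorem 1 and of (20) use only (A1) and the fact that $F(\cdot|x)$ belongs to the class over which the procedures are defined. They therefore apply to $\mathcal T^*$. Lemma 7, with $\delta=7\delta_n$ and $\iota/2$ in place of $\iota$, completes the proof. ∎
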